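# Whittle Index Policy for Monotone Collapsing Bandits: A Sharp Lag Condition for Indexability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collapsing bandit is a restless bandit whose hidden state is seen only on activation. Meshram, Krishna and Kaza gave an indexability condition for three states. It requires the beliefs produced by the two actions to differ by $O(1-\beta)$, where $\beta$ is the discount factor. We replace it by a condition that holds for any number of states and does not degenerate as $\beta\to1$.

Let $q$ bound the probability that a passive arm drops to a lower state. Let $L$ bound the effect of such a drop on the post-activation belief, measured in passive slots. We prove that every monotone arm with threshold structure is indexable if
$$q(\beta^2+\dots+\beta^{L+1})\le 1-\beta+\beta^{L+1}.$$
Whenever this inequality fails, there is a three-state counterexample. Under the inequality, we also give a necessary and sufficient condition for threshold structure in three-state TP2 arms. This yields an open set of transition matrices whose arms are indexable at every discount factor. The counterexamples show that the earlier condition does not by itself imply indexability for any $\beta>1/2$.

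## I. Introduction

Restless multi-armed bandits model a planner who can serve only a few of many evolving processes in each slot. In health outreach and machine maintenance, service both improves a process and reveals its state. The standard scheduling rule is the index policy of Whittle [2]. It is defined only when each arm is indexable, meaning that a larger subsidy for resting never turns a passive belief into an active one.

These applications involve several severity levels, effective interventions and long horizons. We study indexability with all three features present.

### A. Related Work

For two states, Liu and Zhao [3] proved indexability when both actions have the same transition matrix. Mate et al. [4] allowed different matrices and showed that threshold structure implies indexability. Niño-Mora and Pellitero García [5] treated a two-state adherence model at all discount factors.

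For more states, Liu [6] proved indexability for $\beta\le1/2$ with a common transition matrix. The recent algorithm of Liu and Jia [7] takes indexability as a hypothesis. Results for every $\beta$ are known when an action restarts the arm [8]–[10]. The other explicit conditions of Akbarzadeh and Mahajan [8] need $\beta<1/2$ or a kernel discrepancy that vanishes as $\beta\to1$. Krishna, Meshram and Kaza [11] gave threshold conditions for $M$ states and left indexability open.

The closest work is that of Meshram, Krishna and Kaza [1]. Their main theorem derives indexability from $\beta^2D_{\Gamma,\tau}\le2(1-\beta)$, where $D_{\Gamma,\tau}$ measures the distance between active and passive updates. It assumes a Lipschitz bound on the subsidy derivative of the value function, which their Lemma 6 asserts in general. We show that this bound can fail, so our theorem replaces theirs and does not use it.

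We use four ideas from earlier work:

- Proving indexability through nonnegative marginal work is due to Niño-Mora [12].
- The stopping-time description of the passive set appears in [8].
- Bounds on the slope of the value function give two-state threshold conditions in [4].
- Our case $L=1$ compares resting and then acting with acting and then resting, as Dance and Silander [13] do for scalar Kalman filters.

### B. Our Contributions

1. We prove a lag condition for indexability on the whole belief simplex, for any number of states (Theorem 3).
2. We show that the condition is sharp for every $(\beta,q,L)$, even under all the threshold hypotheses of [1] (Theorem 4). Thus threshold structure, which suffices for two states, does not suffice for three.
3. Under the lag condition, we characterize threshold structure in three-state TP2 arms by four linear inequalities in the rewards (Theorem 1). For any number of states, we weaken the threshold condition of [1] (Theorem 2).
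4. We obtain an open set of transition matrices that are indexable at every $\beta$, and a closed-form index when the post-activation trajectories interlace. To our knowledge, no earlier condition covers such an open set with more than two states.

Section II gives the model and Section III treats threshold structure. Section IV treats indexability and the index. Section V gives an example and Section VI concludes. The longer proofs are in the appendices.

## II. Mathematical Model

Whittle's relaxation separates the arms, so we consider one arm with states $0,\dots,M-1$. Action $a\in\{0,1\}$ has transition matrix $P^a=[p^a_{sj}]$ and reward column vector $r^a$. Action $1$ is active, and $0<\beta<1$.

### A. Belief Update and Indexability

Beliefs are row vectors in the simplex $\Pi$, whose vertices are $e_s$. Resting sends $\omega$ to $\tau(\omega)=\omega P^0$. Activation reveals the state $s$, and the next belief is $\Gamma_s=e_sP^1$. With subsidy $\lambda$, the value function is $V^\lambda=\max_aQ^\lambda(\cdot,a)$, where
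$$Q^\lambda(\omega,0)=\omega r^0+\lambda+\beta V^\lambda(\tau(\omega)),\qquad Q^\lambda(\omega,1)=\omega r^1+\beta\sum_s\omega_sV^\lambda(\Gamma_s).$$
Put $\Delta(\omega,\lambda)=Q^\lambda(\omega,0)-Q^\lambda(\omega,1)$ and $\mathcal B(\lambda)=\{\omega:\Delta(\omega,\lambda)\ge0\}$.

**Definition 1.** The arm is *indexable* if $\mathcal B(\lambda)$ increases from $\emptyset$ to $\Pi$ as $\lambda$ increases. Its Whittle index is then $W(\omega)=\inf\{\lambda:\omega\in\mathcal B(\lambda)\}$.

### B. Order Structure

The symbol $\preceq$ denotes one of two partial orders on $\Pi$.

- *Stochastic order:* $\omega\preceq\omega'$ if $\omega v\le\omega'v$ for every nondecreasing vector $v$.
- *Monotone likelihood ratio (MLR) order:* $\omega\preceq\omega'$ if $\omega_j\omega'_i\le\omega_i\omega'_j$ for all $i<j$.

The MLR order implies the stochastic order. Statements that do not name an order hold for either one.

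**Definition 2.** The arm is *monotone* if $\tau$ preserves $\preceq$ and $\Gamma_0\preceq\dots\preceq\Gamma_{M-1}$. A set $E\subseteq\Pi$ is an *upper set* if $\omega\in E$ and $\omega\preceq\omega'$ imply $\omega'\in E$. The arm is of *threshold type* if $\mathcal B(\lambda)$ is an upper set for every $\lambda$.

A matrix is TP2 if all its $2\times2$ minors are nonnegative. An arm with TP2 matrices is monotone in both orders [14]. The following is the standing assumption of [1]. We impose it only where stated.

**Assumption 1.** Both matrices are TP2, and the vectors $r^0$, $r^1$ and $d=r^0-r^1$ are nondecreasing.

To state the two conditions of [1], write $\operatorname{span}v=\max v-\min v$ and
$$m_d=\min_{s\ge1}(d_s-d_{s-1}),\qquad L_R=\tfrac12\max_a\operatorname{span}r^a,\qquad D_\Gamma=\max_{i,j}\|\Gamma_i-\Gamma_j\|_1.$$
Let $c=\frac12\max_{a,i,j}\|e_iP^a-e_jP^a\|_1$. Their threshold condition is
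$$m_d\ge\frac{\beta L_RD_\Gamma}{1-\beta c}.\tag{1}$$
Their indexability condition is
$$\beta^2D_{\Gamma,\tau}\le2(1-\beta),\qquad D_{\Gamma,\tau}=\sup_{\omega\in\Pi}\sum_s\omega_s\|\Gamma_s-\tau(\omega)\|_1.\tag{2}$$

## III. Single-Armed Restless Bandit

### A. A Finite-Dimensional Reduction

Let $u^a=(I-\beta P^a)^{-1}r^a$ be the value of always using action $a$. Define
$$T=\beta P^0,\qquad T^\infty=0,\qquad y=u^1-u^0,\qquad g^a=r^1-r^0+\beta(P^1-P^0)u^a.$$
Thus $g^a_s$ is the gain from activating in state $s$ when action $a$ is used ever after. Substitution gives
$$g^0=(I-\beta P^1)y,\qquad g^1=(I-T)y.\tag{3}$$
For $z\in\mathbb R^M$, put
$$U(\omega,z)=\max_{0\le n\le\infty}\omega T^nz,\qquad \Phi_\lambda(z)_s=g^0_s-\lambda+\beta U(\Gamma_s,z),$$
$$\mathcal B[z]=\{\omega:\ \omega(I-T^n)z\le0\text{ for some }1\le n\le\infty\}.$$
The maximum exists because $T^nz\to0$. The map $\Phi_\lambda$ is a $\beta$-contraction in the maximum norm. Its fixed point $z^*(\lambda)$ is therefore $(1-\beta)^{-1}$-Lipschitz in $\lambda$.

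**Lemma 1 (Reduction).** We have $V^\lambda(\omega)=\omega u^0+\frac{\lambda}{1-\beta}+U(\omega,z^*(\lambda))$, and
$$\Delta(\omega,\lambda)=\max_{1\le n\le\infty}\omega(T^n-I)z^*(\lambda),\qquad \mathcal B(\lambda)=\mathcal B[z^*(\lambda)].\tag{4}$$
Moreover, with $\lambda_-=\min_sg^1_s$ and $\lambda_+=\max_sg^0_s$:

1. For $\lambda\le\lambda_-$, $z^*(\lambda)=y-\frac{\lambda}{1-\beta}\mathbf 1$ and $\Delta(\omega,\lambda)=\lambda-\omega g^1$.
2. For $\lambda\ge\lambda_+$, $z^*(\lambda)=g^0-\lambda\mathbf 1$ and $\mathcal B(\lambda)=\Pi$.

For $E\subseteq\Pi$, let $n_E(\omega)=\min\{n\ge0:\tau^n(\omega)\notin E\}$, with $\min\emptyset=\infty$. Define the $\beta$-contraction
$$F_E(h)_s=1+\beta\,\Gamma_sT^{n_E(\Gamma_s)}h.$$
Coordinate $s$ of its fixed point counts discounted activations when the planner activates in state $s$ and afterwards rests exactly on $E$.

**Lemma 2 (Subsidy sensitivity).** Let $z(\lambda)$ be a Lipschitz curve on an interval, and let $\hat z(\lambda)=\Phi_\lambda(z(\lambda))$. Then $\hat z$ is Lipschitz, and for almost every $\lambda$,
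$$-\hat z'(\lambda)=F_{\mathcal B[z(\lambda)]}(-z'(\lambda)).$$
In particular, $-\frac{d}{d\lambda}z^*(\lambda)$ is the fixed point of $F_{\mathcal B(\lambda)}$ for almost every $\lambda$.

Both lemmas are proved in Appendix A.

### B. The Lag Condition

**Definition 3.** The *lags* of a monotone arm are
$$\ell_{sj}=\min\{\ell\ge0:\tau^\ell(\Gamma_s)\preceq\Gamma_j\}\in\{0,1,\dots,\infty\}.$$
For $q\in[0,1]$ and $L\in\{0,1,\dots,\infty\}$, a monotone arm is a *$(q,L)$-arm* if $\sum_{j<s}p^0_{sj}\le q$ for every $s$, and $\ell_{sj}\le L$ whenever $p^0_{sj}>0$.

The lag is the number of passive slots after which an arm treated in state $s$ is no better than one just treated in state $j$. It is zero for $j\ge s$. Define
$$\Psi_s(x)=(1-\beta)^2+\beta x-\beta^2\sum_jp^0_{sj}\min\{1,\beta^{-\ell_{sj}}x\},\qquad \kappa=\min_s\min_{0\le x\le1}\frac{\Psi_s(x)}{1-\beta}.$$
When $\ell_{sj}=\infty$, the minimum inside the sum is read as $1$. The *lag condition* is $\kappa\ge0$. It does not involve the rewards, and each $\Psi_s$ is piecewise linear, so only finitely many values of $x$ need checking. A simpler test uses
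$$\rho(\beta,q,L)=1-\beta+\beta^{L+1}-q\sum_{k=2}^{L+1}\beta^k,\qquad \beta^\infty=0.$$

**Lemma 3.** Every $(q,L)$-arm has $\kappa\ge\min\{1-\beta,\rho(\beta,q,L)\}$.

The next lemma is the main step. Consider the compact convex set
$$\mathcal H=\Big\{h\in\mathbb R^M:\ \mathbf 1\le h\le\tfrac1{1-\beta}\mathbf 1,\ \ h\text{ is nonincreasing},\ \ (I-T)h\ge0\Big\},$$
which contains $\mathbf 1$.

**Lemma 4 (Invariance).** Suppose the arm is monotone, $\kappa\ge0$, and $E$ is an upper set. Then $F_E(\mathcal H)\subseteq\mathcal H$, and the fixed point $h$ of $F_E$ satisfies $(I-T)h\ge\kappa\mathbf 1$.

Lemmas 3 and 4 are proved in Appendix B.

### C. Threshold-Type Policies

With three states, threshold structure at all subsidies is decided at the two subsidies $\lambda_-$ and $\lambda_+$.

**Theorem 1 (Exact threshold condition for three states).** Let $M=3$, let both matrices be TP2, and suppose $\kappa\ge0$ for the MLR order. The arm is of threshold type in that order if and only if
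$$g^0_0=\max_sg^0_s\qquad\text{and}\qquad g^1_2=\min_sg^1_s.\tag{5}$$

The proof is in Appendix C.

**Theorem 2 (Threshold condition for $M$ states).** Let the arm be monotone in the stochastic order. Suppose that the vectors
$$u^0-u^1\qquad\text{and}\qquad d+\beta P^0u^1-\beta P^1u^0\tag{6}$$
are nondecreasing. Then the arm is of threshold type in both orders. These hypotheses follow from Assumption 1 and (1).

The proof is in Appendix D. Unlike (1), conditions (5) and (6) allow action-independent rewards when $D_\Gamma>0$.

## IV. Whittle Index Policy and Index Computation

### A. Indexability

**Theorem 3 (Sufficient condition for indexability).** Consider a monotone arm of threshold type with any number of states. If $\kappa\ge0$, then
$$\Delta(\omega,\mu)-\Delta(\omega,\lambda)\ge\kappa(\mu-\lambda)\qquad\text{for all }\omega\in\Pi,\ \lambda\le\mu,\tag{7}$$
and the arm is indexable. In particular, every $(q,L)$-arm of threshold type is indexable when $\rho(\beta,q,L)\ge0$.

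*Proof.* By Lemmas 2 and 4, the vector $h=-\frac{d}{d\lambda}z^*(\lambda)$ satisfies $(I-T)h\ge\kappa\mathbf 1$ for almost every $\lambda$. Hence, for $1\le n\le\infty$,
$$\frac{d}{d\lambda}\,\omega(T^n-I)z^*(\lambda)=\sum_{k<n}\omega T^k(I-T)h\ge\kappa.$$
Integrate and take the maximum over $n$ in (4). This gives (7), so the passive sets are nested. By Lemma 1, they are empty for $\lambda<\lambda_-$ and equal to $\Pi$ for $\lambda\ge\lambda_+$. The last claim follows from Lemma 3. ∎

**Theorem 4 (Sharpness).** Suppose $\rho(\beta,q,L)<0$. Then there is a non-indexable three-state arm that satisfies Assumption 1 and (1), and is a $(q,L)$-arm of threshold type in both orders. If $q=1$, it can be chosen with $D_{\Gamma,\tau}$ arbitrarily small.

The proof is in Appendix E. Thus all $(q,L)$-arms of threshold type are indexable **if and only if** $\rho(\beta,q,L)\ge0$.

**Proposition 1 (Admissible discount factors).** Let $1\le L<\infty$.

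1. If $L\le3$ and $qL\le1$, then $\rho>0$ for every $\beta\in(0,1)$.
2. If $qL(L+1)\le1$, then $\rho\ge0$ for every $\beta\in(0,1)$.
3. For $\beta$ close to $1$, we have $\rho>0$ if $qL<1$, and $\rho<0$ if $qL>1$.

*Proof.* The function $\rho$ decreases in $q$. For $L=1,2,3$, the values of $L\rho(\beta,1/L,L)$ are
$$1-\beta,\qquad(1-\beta)(2-\beta^2),\qquad(1-\beta)^2(3+3\beta+2\beta^2).$$
This proves part 1. The function $\beta(1-\beta^L)$ peaks where $\beta^L=1/(L+1)$, so $1-\beta+\beta^{L+1}\ge1/(L+1)$. This gives part 2. Part 3 holds because $\rho\to1-qL$ as $\beta\uparrow1$. ∎

For three states we obtain hypotheses that can be read from the model data.

**Corollary 1.** Let $M=3$ and let Assumption 1 hold. Suppose that
$$\sum_{j\ge k}(p^1_{sj}-p^0_{sj})\ \text{ is nonincreasing in }s,\qquad k=1,2.\tag{8}$$
If $\kappa\ge0$ for the MLR order, the arm is of threshold type in that order and is indexable. For a $(q,L)$-arm in that order with $L\le3$ and $qL\le1$, this holds at every $\beta\in(0,1)$.

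*Proof.* Each $u^a$ is nondecreasing, so (8) makes $(P^1-P^0)u^a$ nonincreasing. Both $g^0$ and $g^1$ are then nonincreasing, which gives (5). Apply Theorems 1 and 3, Lemma 3 and Proposition 1, noting that $\rho=1$ when $L=0$. ∎

Condition (8) is the usual submodularity hypothesis for fully observed models [15, Sec. 4.7]. It says that treatment helps more in worse states.

### B. The Discrepancy Condition

**Corollary 2.** For every $\beta\in(1/2,1)$, some three-state arm satisfies Assumption 1, (1) and (2), and is not indexable.

*Proof.* We have $\rho(\beta,1,L)=1-(\beta+\dots+\beta^L)$, which is negative for large $L$. Apply Theorem 4 with $q=1$. ∎

**Remark 1.** Lemma 6 of [1] states that $G_\lambda=\partial V^\lambda/\partial\lambda$ is $\frac{\beta}{2(1-\beta)}$-Lipschitz in the belief. Its proof does not cover pairs of beliefs with different first activation times. In the arm of Appendix E,
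$$G_0(\Gamma_2)-G_0(\Gamma_1)=\frac{1-\beta^L}{1-\beta}\ge1,$$
while $\|\Gamma_2-\Gamma_1\|_1$ is arbitrarily small.

The scaling in (2) is nevertheless sufficient after the first slot. Let $\mathcal R$ be the convex hull of the rows of $P^0$ and $P^1$. It contains every belief held from time $1$ onward. Let $\eta$ be half its $\ell_1$-diameter.

**Proposition 2.** For an arbitrary arm with $\beta(1+\eta)\le1$, the function $\Delta(\omega,\cdot)$ is nondecreasing for every $\omega\in\mathcal R$. The hypothesis holds if $2\beta D_{\Gamma,\tau}\le1-\beta$.

The proof is in Appendix F.

### C. Index Computation

When $\kappa>0$, (7) gives $|\lambda-W(\omega)|\le|\Delta(\omega,\lambda)|/\kappa$. This converts the residual in the bisection method of [1] into an error bound for the index. For some beliefs no search is needed.

**Proposition 3 (Closed-form index).** Consider a monotone arm of threshold type with $\kappa>0$. Suppose $\tau(\omega)\preceq\omega$ and $\omega$ is comparable with every $\tau^n(\Gamma_s)$. Let $n_s=\min\{n:\tau^n(\Gamma_s)\preceq\omega\}$, and let $C$ be the matrix with rows $\beta\Gamma_sT^{n_s}$. Then
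$$W(\omega)=\frac{\omega(I-T)(I-C)^{-1}g^0}{\omega(I-T)(I-C)^{-1}\mathbf 1}.\tag{9}$$

The proof is in Appendix F. If $\tau(\Gamma_{M-1})\preceq\Gamma_0$, then all lags are at most $1$, so $\kappa\ge1-\beta$. The trajectories then interlace:
$$\Gamma_{M-1}\succeq\dots\succeq\Gamma_0\succeq\tau(\Gamma_{M-1})\succeq\dots\succeq\tau(\Gamma_0)\succeq\cdots.$$
For such an arm of threshold type, (9) gives the index of every belief that can follow an activation, at every discount factor.

## V. Numerical Example

Take
$$P^0=\begin{bmatrix}0.7&0.2&0.1\\0.3&0.4&0.3\\0.1&0.2&0.7\end{bmatrix},\qquad P^1=\begin{bmatrix}0.2&0.2&0.6\\0.1&0.15&0.75\\0.02&0.08&0.9\end{bmatrix}.$$
All $2\times2$ minors are positive. The sums in (8) are $(0.5,0.2,0.08)$ and $(0.5,0.45,0.2)$, both strictly decreasing. The largest probability of a passive drop is $0.3<1/3$. Also
$$\tau^3(\Gamma_2)=(0.28064,\ 0.24864,\ 0.47072),$$
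and the coordinatewise ratio of $\Gamma_0$ to this vector is strictly increasing. Hence $\tau^3(\Gamma_s)\preceq\tau^3(\Gamma_2)\preceq\Gamma_0\preceq\Gamma_j$ in the MLR order for all $s,j$. The arm is a $(1/3,3)$-arm.

By Corollary 1, it is indexable for every $\beta\in(0,1)$ and all rewards satisfying Assumption 1. The inequalities just checked are strict, so the same holds on a neighborhood of $(P^0,P^1)$ that does not depend on $\beta$.

For comparison, $D_{\Gamma,\tau}\ge\|\Gamma_0-\tau(e_0)\|_1=1$. Thus (2) fails for every $\beta>\sqrt3-1\approx0.732$.

## VI. Conclusion

For monotone collapsing bandits of threshold type, $\rho(\beta,q,L)\ge0$ is the exact trade-off among the discount factor, the drop probability and the lag. As $\beta\to1$, its boundary is $qL=1$. Sharpness refers to the class of $(q,L)$-arms, and an individual arm may be indexable when the condition fails. When a possible drop has infinite lag, the condition covers only discount factors bounded away from $1$. An analogue of Theorem 1 for four or more states remains open.

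## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** Put $\tilde V(\omega)=V^\lambda(\omega)-\omega u^0-\lambda/(1-\beta)$ and $z_s=g^0_s-\lambda+\beta\tilde V(\Gamma_s)$. After subtracting $\omega u^0+\lambda/(1-\beta)$, the active value becomes $\omega z$ and the passive value becomes $\beta\tilde V(\tau(\omega))$. Hence
$$\tilde V(\omega)=\max\{\omega z,\ \beta\tilde V(\tau(\omega))\}.$$
Since $\tilde V$ is bounded, iteration gives $\tilde V=U(\cdot,z)$. Thus $z=z^*(\lambda)$, and (4) follows.

For part 1, let $z=y-\frac{\lambda}{1-\beta}\mathbf 1$. By (3), $(I-T)z=g^1-\lambda\mathbf 1\ge0$. So $\omega T^nz$ is nonincreasing in $n$, and
$$\Phi_\lambda(z)=g^0-\lambda\mathbf 1+\beta P^1z=z.$$
The maximum in (4) is attained at $n=1$.

For part 2, the vector $z=g^0-\lambda\mathbf 1$ is nonpositive. Thus $U(\cdot,z)=0$ and $\Phi_\lambda(z)=z$. Taking $n=\infty$ gives $\mathcal B[z]=\Pi$. ∎

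**Lemma 2.** We have $U(\omega,z)=\max\{\omega z,\beta U(\tau(\omega),z)\}$, and the second term attains the maximum exactly on $\mathcal B[z]$. Iteration shows that $n_{\mathcal B[z]}(\omega)$ is a maximizer in the definition of $U(\omega,z)$, even when it is infinite.

The curve $\hat z$ is Lipschitz because $U$ is Lipschitz in $z$. Fix an interior point $\lambda$ at which $z$ and $\hat z$ are differentiable, and let $n=n_{\mathcal B[z(\lambda)]}(\Gamma_s)$. The function
$$\mu\mapsto U(\Gamma_s,z(\mu))-\Gamma_sT^nz(\mu)$$
is nonnegative and vanishes at $\lambda$. Its derivative there is zero, so $\hat z_s'(\lambda)=-1+\beta\Gamma_sT^nz'(\lambda)$. ∎

## Appendix B. Proofs of Lemmas 3 and 4

**Lemma 3.** Terms with $j\ge s$ have zero lag, so
$$\Psi_s(x)\ge(1-\beta)(1-\beta+\beta x)-\beta^2q\big(\min\{1,\beta^{-L}x\}-x\big).$$
For finite $L$, the right side is affine on $[0,\beta^L]$ and on $[\beta^L,1]$. Its values at $0$, $\beta^L$ and $1$ are $(1-\beta)^2$, $(1-\beta)\rho$ and $1-\beta$. For $L=\infty$ it is affine on $[0,1]$, with end values $(1-\beta)\rho$ and $1-\beta$. ∎

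**Lemma 4.** Fix $h\in\mathcal H$ and put $N(\omega)=\omega T^{n_E(\omega)}h$. Since $P^0$ has stochastically increasing rows, each vector $T^nh$ is nonincreasing in the state. Also $h\ge Th\ge T^2h\ge\dots\ge0$. We use two properties of $N$.

First, let $\omega\preceq\omega'$. Since $\tau$ preserves the order and $E$ is an upper set, $n_E(\omega)\le n_E(\omega')$. Therefore
$$N(\omega)\ge\omega'T^{n_E(\omega)}h\ge N(\omega').\tag{10}$$
Second, $n_E(\omega)\le1+n_E(\tau(\omega))$, so
$$N(\omega)\ge\omega T^{1+n_E(\tau(\omega))}h=\beta N(\tau(\omega)).\tag{11}$$

Put $x_s=(1-\beta)N(\Gamma_s)\in[0,1]$, so that $F_E(h)_s=1+\beta x_s/(1-\beta)$. This vector has the bounds required in $\mathcal H$, and it is nonincreasing by (10). If $\ell=\ell_{sj}$ is finite, (10) and (11) give
$$N(\Gamma_j)\le N(\tau^\ell(\Gamma_s))\le\beta^{-\ell}N(\Gamma_s).$$
Thus $x_j\le\min\{1,\beta^{-\ell_{sj}}x_s\}$ for all $s,j$. Consequently,
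$$(1-\beta)\big[(I-T)F_E(h)\big]_s=(1-\beta)^2+\beta x_s-\beta^2\sum_jp^0_{sj}x_j\ge\Psi_s(x_s)\ge(1-\beta)\kappa.$$
Hence $F_E(h)\in\mathcal H$. Since $\mathcal H$ is closed and nonempty, it contains the fixed point of $F_E$, and the last inequality applies to that point. ∎

## Appendix C. Proof of Theorem 1

Throughout, $\preceq$ is the MLR order. Its least element is $e_0$ and its greatest is $e_2$.

### Necessity

By Lemma 1, $\mathcal B(\lambda_-)=\{\omega:\omega g^1=\lambda_-\}$. This is a nonempty upper set, so it contains $e_2$. Hence $g^1_2=\lambda_-$.

For $\lambda<\lambda_+$, the vector $z^*(\lambda)\ge g^0-\lambda\mathbf 1$ has a positive maximum, say at $s$. Then $e_s\notin\mathcal B(\lambda)$ by (4), so $e_0\notin\mathcal B(\lambda)$. Taking $n=\infty$ gives $z_0^*(\lambda)>0$. Letting $\lambda\uparrow\lambda_+$ gives $g^0_0\ge\lambda_+$.

### Sufficiency

**Step 1: single crossing.** We use the following standard property [14]:
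$$v_0>0\ge v_2,\quad\omega\preceq\omega',\quad\omega v\le0\quad\Longrightarrow\quad\omega'v\le0.\tag{12}$$
To check it, let $v^+$ and $v^-$ be the positive and negative parts of $v$. The support of $v^+$ is an initial segment of the states, so the MLR inequalities give
$$(\omega'v^+)(\omega v^-)\le(\omega v^+)(\omega'v^-)\le(\omega v^-)(\omega'v^-).$$
If $\omega v^->0$, divide by it. Otherwise $\omega v^+=0$, and stochastic dominance gives $\omega'v^+=0$.

**Step 2: if $z_0=\max_sz_s$ and $[(I-T)z]_2\le0$, then $\mathcal B[z]$ is an upper set.** If $z_0\le0$, then $\mathcal B[z]=\Pi$. Assume $z_0>0$, and put
$$f=(I-T)z,\qquad f^{(n)}=(I-T^n)z=\sum_{k<n}T^kf.$$
Then $f^{(n)}_0\ge(1-\beta^n)z_0>0$ for $1\le n\le\infty$. In particular, (12) applies to $f$.

Let $\omega\in\mathcal B[z]$, and let $n\ge1$ be the least index with $\omega f^{(n)}\le0$. For every finite $k<n$ there is $m\ge k$ with $\tau^m(\omega)f\le0$:

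- If $n$ is finite, take $m=n-1$.
- If $n=\infty$, then $\omega f^{(k+1)}>0\ge\omega f^{(\infty)}$, so some later term of the series is negative.

From $\tau^{m-k}(\omega)\preceq e_2$ we get $\tau^m(\omega)\preceq\tau^k(e_2)$. By (12), $\tau^k(e_2)f\le0$. Multiplying by $\beta^k$ and summing over $k<n$ gives $f^{(n)}_2\le0$. Now (12) applies to $f^{(n)}$, so every $\omega'\succeq\omega$ lies in $\mathcal B[z]$.

**Step 3: condition (5) implies $y_0=\max y$.** First suppose $y_2=\max y$, and let $i$ minimize $y$. By (3) and (5),
$$(1-\beta)\max y\le g^1_2\le g^1_i\le(1-\beta)\min y.$$
Thus $y$ is constant and the claim holds.

It remains to exclude $y_1>\max\{y_0,y_2\}$. In that case $y-(y_1-y_0)(0,1,1)^\top$ is nonincreasing. Since $\Gamma_0\preceq\Gamma_1$, it follows that $(\Gamma_1-\Gamma_0)y\le y_1-y_0$. By (3),
$$g^0_1-g^0_0\ge(1-\beta)(y_1-y_0)>0,$$
which contradicts (5).

**Step 4: iteration on curves.** Let $\mathcal C$ consist of the curves $z:[\lambda_-,\infty)\to\mathbb R^3$ such that

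- (i) $z(\lambda_-)=z^*(\lambda_-)$;
- (ii) $(z(\lambda)-z(\mu))/(\mu-\lambda)\in\mathcal H$ whenever $\lambda<\mu$;
- (iii) $z_0(\lambda)=\max_sz_s(\lambda)$ for every $\lambda$.

This class is closed under pointwise limits. By Step 3 and Lemma 1, it contains $z^*(\lambda_-)-(\lambda-\lambda_-)\mathbf 1$.

For $z\in\mathcal C$, properties (i) and (ii) give
$$[(I-T)z(\lambda)]_2\le[(I-T)z^*(\lambda_-)]_2=g^1_2-\lambda_-=0.$$
By Step 2, every $\mathcal B[z(\lambda)]$ is an upper set.

We claim that $\hat z(\lambda)=\Phi_\lambda(z(\lambda))$ also lies in $\mathcal C$. Property (i) is immediate. Lemmas 2 and 4 give $-\hat z'\in\mathcal H$ almost everywhere. Since $\mathcal H$ is closed and convex, integration gives (ii).

By (ii), $\hat z_0-\hat z_s$ is nonincreasing in $\lambda$. For large $\lambda$ we have $z(\lambda)\le0$, because vectors in $\mathcal H$ are at least $\mathbf 1$. For such $\lambda$, $\hat z_0-\hat z_s=g^0_0-g^0_s\ge0$. The difference is therefore nonnegative for all $\lambda\ge\lambda_-$, which is (iii).

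The iterates of $z\mapsto\hat z$ converge pointwise to $z^*$, so $z^*\in\mathcal C$. Hence $\mathcal B(\lambda)$ is an upper set for $\lambda\ge\lambda_-$. For smaller $\lambda$ it is empty. ∎

## Appendix D. Proof of Theorem 2

Write $v\sqsubseteq w$ when $w-v$ is nondecreasing. This relation ignores additive constants and is preserved by $P^0$ and $P^1$. Hypothesis (6) reads $y\sqsubseteq0$ and $g^0\sqsubseteq Ty$.

The closed set $\mathcal K=\{z:y\sqsubseteq z\sqsubseteq g^0\}$ contains $y$, since $g^0-y=-\beta P^1y$. For $z\in\mathcal K$, we have $z\sqsubseteq g^0\sqsubseteq Ty\sqsubseteq Tz$. Therefore
$$y\sqsubseteq z\sqsubseteq Tz\sqsubseteq T^2z\sqsubseteq\dots\sqsubseteq0.\tag{13}$$
It follows that $P^1y\sqsubseteq P^1T^nz\sqsubseteq0$ for every $n$. Both bounds pass to the coordinatewise maximum over $n$. Thus
$$y=g^0+\beta P^1y\sqsubseteq\Phi_\lambda(z)\sqsubseteq g^0,$$
and so $z^*(\lambda)\in\mathcal K$. By (13), each $(T^n-I)z^*(\lambda)$ is nondecreasing. By (4), $\Delta(\cdot,\lambda)$ is nondecreasing in the stochastic order, and hence in the MLR order.

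Now assume Assumption 1 and (1). Both $u^0$ and $u^1$ are nondecreasing. Since $\operatorname{span}(P^0v)\le c\operatorname{span}v$, we have $\operatorname{span}u^0\le2L_R/(1-\beta c)$. Every increment of $\beta P^1u^0$ is therefore at most
$$\tfrac12\beta D_\Gamma\operatorname{span}u^0\le m_d.$$
So $d-\beta P^1u^0$ is nondecreasing. Adding $\beta P^0u^1$ gives the second condition in (6). Adding $\beta P^0u^0$ shows that $-g^0$ is nondecreasing, and then so is $u^0-u^1=(I-\beta P^1)^{-1}(-g^0)$. ∎

## Appendix E. Proof of Theorem 4

Since $\rho<0$, we have $q>0$ and $L\ge2$. If $L=\infty$, replace it by a finite value for which $\rho$ is still negative. Implied constants below depend only on $\beta,q,L$.

**Transitions.** For small $\sigma>0$, put
$$\theta=1-q+\sigma,\qquad m_k=\sigma^2\frac{1-\theta^k}{1-\theta},\qquad m=\frac{m_{L-1}+m_L}{2},$$
$$P^0=\begin{bmatrix}\theta+\sigma^2&1-\theta-\sigma^2&0\\ \sigma^2&1-\sigma^2&0\\0&q&1-q\end{bmatrix},\qquad P^1=\begin{bmatrix}m_L&1-m_L&0\\m_L&1-m_L&0\\0&1&0\end{bmatrix}.$$
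The upper-left minors are $\theta$ and $0$. In every other $2\times2$ minor the subtracted product is zero, so both matrices are TP2.

We have $\tau^k(\Gamma_2)=(m_k,1-m_k,0)$, so $\tau^L(\Gamma_2)=\Gamma_1=\Gamma_0$. The arm is thus a $(q,L)$-arm in both orders. If $q=1$, all six rows are within $O(\sigma)$ of $e_1$, and $D_{\Gamma,\tau}=O(\sigma)$.

**Rewards.** Let $\xi=(1,0,-\sigma)^\top$, which satisfies $P^0\xi=\theta\xi+\sigma^2\mathbf 1$. Define
$$z=(I-T)^{-1}(\xi-m\mathbf 1),\qquad v_s=U(\Gamma_s,z),$$
$$r^1=0,\qquad r^0=-(I-T)(I-\beta P^1)^{-1}(z-\beta v).$$
By (3), $g^0=z-\beta v$. Hence $z^*(0)=z$.

The vectors $z$, $v$ and $u^0$ stay bounded as $\sigma\to0$. Since $D_\Gamma=2m_L=O(\sigma^2)$, both $v$ and $P^1u^0$ have span $O(\sigma^2)$. The identity $u^0=-z+\beta v+\beta P^1u^0$ then gives
$$d=r^0=(-1,0,\sigma)^\top+\text{constant}+O(\sigma^2).$$
Thus $m_d=\sigma+O(\sigma^2)$, while the right side of (1) is $O(\sigma^2)$. For small $\sigma$, Assumption 1 and (1) hold. By Theorem 2, the arm is of threshold type in both orders.

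**Failure of indexability.** For every belief $\omega$,
$$\omega T^nz-\omega T^{n+1}z=\beta^n\big(\tau^n(\omega)\xi-m\big).$$
Let $\omega^*=(t,0,1-t)$ with $t=(m+\sigma)/(1+\sigma)$, so that $\omega^*\xi=m$. The sequence $\omega T^nz$ behaves as follows.

- For $\Gamma_2$, $\tau^n(\omega)\xi=m_n$. The sequence strictly increases up to $n=L$ and then strictly decreases.
- For $\Gamma_0$ and $\Gamma_1$, $\tau^n(\omega)\xi=m_{L+n}>m$. The sequence strictly decreases.
- For $\omega^*$ and $n\ge1$, $\tau^n(\omega)\xi=\theta^nm+(1-\theta^n)m_\infty>m$. The sequence strictly decreases from $n=1$.

The maxima defining $U(\Gamma_s,z)$ are therefore attained at $(n_0,n_1,n_2)=(0,0,L)$. The maximum in (4) for $\omega^*$ is attained at $n=1$. Each has a positive gap over all other indices. Since $z^*$ is continuous and $\|T^n\|_\infty\le1$, the same maximizers apply for small $|\lambda|$.

For these subsidies the fixed-point equation is affine. Its solution is $z^*(\lambda)=z-\lambda h$, where $h_s=1+\beta\Gamma_sT^{n_s}h$. Solving gives
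$$h_0=h_1=\frac1{1-\beta},\qquad h_2=1+\frac{\beta^{L+1}}{1-\beta}.$$
Consequently $[(I-T)h]_0=1$, and
$$[(I-T)h]_2=(1-\beta)h_2-\beta q(h_1-h_2)=\rho(\beta,q,L).$$
By (4), for small $|\lambda|$,
$$\Delta(\omega^*,\lambda)=\lambda\big(t+(1-t)\rho(\beta,q,L)\big).$$
As $\sigma\to0$ we have $t\to0$, so the coefficient is negative. The belief $\omega^*$ is passive at $\lambda=0$ and strictly active at small positive $\lambda$. The arm is not indexable. ∎

Lemma 1 also gives $G_0(\Gamma_s)=\frac1{1-\beta}-\Gamma_sT^{n_s}h$, which yields the identity in Remark 1.

## Appendix F. Proofs of Propositions 2 and 3

**Proposition 2.** For almost every $\lambda$, the vector $h=-\frac d{d\lambda}z^*(\lambda)$ is the fixed point of $F_{\mathcal B(\lambda)}$. Let $Z=\max_{\nu\in\mathcal R}\nu h$. Every $\tau^n(\Gamma_s)$ lies in $\mathcal R$, so $1\le h_s\le1+\beta Z$. For $\omega\in\mathcal R$ and $1\le n\le\infty$,
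$$\omega h\ge Z-\eta\operatorname{span}h\ge(1-\beta\eta)Z\ge\beta Z\ge\omega T^nh.$$
Each term in (4) is therefore nondecreasing in $\lambda$.

Taking $\omega=e_s$ in the definition of $D_{\Gamma,\tau}$ gives $\|\Gamma_s-\tau(e_s)\|_1\le D_{\Gamma,\tau}$. Taking $\omega=(e_i+e_j)/2$ gives $\|\Gamma_i-\Gamma_j\|_1\le2D_{\Gamma,\tau}$. The triangle inequality yields $\eta\le2D_{\Gamma,\tau}$, which proves the last claim. ∎

**Proposition 3.** Let $\lambda=W(\omega)$ and $z=z^*(\lambda)$. By continuity, $\Delta(\omega,\lambda)=0$. Resting is optimal at every $\nu\succeq\omega$. If $\nu\preceq\omega$, then $\nu\notin\mathcal B(\mu)$ for all $\mu<\lambda$, so activation is optimal at $\nu$ for subsidy $\lambda$.

It follows that $U(\Gamma_s,z)=\Gamma_sT^{n_s}z$ and $U(\tau(\omega),z)=\tau(\omega)z$. Hence
$$z=(I-C)^{-1}(g^0-\lambda\mathbf 1),\qquad\omega(I-T)z=0.$$
The vector $(I-C)^{-1}\mathbf 1$ is the fixed point of $F_E$ for the upper set $E=\{\nu:\nu\not\preceq\omega\}$. By Lemma 4, the denominator in (9) is at least $\kappa>0$. Solving for $\lambda$ gives (9). ∎
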